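# Dimension-free order bounds for normalized LQG control of stabilizable and detectable systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, the worst-case price of limiting the controller order in the continuous-time normalized LQG problem. Suppose that the optimal closed loop decays faster than $e^{-\alpha t}$. Suppose also that the optimal cost and an exponentially weighted squared $\mathcal H_2$-norm of the normalized coprime factors are at most $\alpha\kappa$. Then, for every $r\ge48\kappa$, some stabilizing controller of order at most $r$ exceeds the optimal cost by only $O(\alpha\kappa^3/r^2)$, whatever the numbers of states, inputs and outputs. Scalar examples show that the rate and the linear threshold in $\kappa$ are sharp, and that the plants themselves admit no uniform approximation in the $\mathcal H_2$-gap. The $\mathcal H_2$-gap nevertheless serves as a potential for a greedy interpolation method that solves no full-order Riccati equation. Given a lower bound on a stability margin, this method produces a model of dimension-free order on which such controllers can be designed.

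## 1 Introduction

Let a plant be given in the form
$$\dot x=Ax+B(u+w),\qquad y=Cx+v, \tag{1}$$
with $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$, $C\in\mathbb R^{p\times n}$ and independent unit white noises $w,v$. We assume that $(A,B)$ is stabilizable and $(A,C)$ is detectable, and write $G(s)=C(sI-A)^{-1}B$. A controller of order $r$ is a real linear time-invariant system $u=Ky$ with $r$ states. If it is strictly proper and internally stabilizing, its *normalized LQG cost* is
$$J(G,K)=\lim_{t\to\infty}\mathbb E\big(|Cx(t)|^2+|u(t)|^2\big).$$
Otherwise the cost is infinite. The minimum $J_*$ is attained at order $n$. We ask how small the excess $\mathcal E(G,K)=J(G,K)-J_*$ can be made when $r\ll n$.

For rational matrix functions and $a\ge0$ we use the norms
$$\|f\|_{2,a}^2=\frac1{2\pi}\int_{\mathbb R}\|f(-a+i\omega)\|_F^2\,d\omega,\qquad \|f\|_2=\|f\|_{2,0},\qquad \|f\|_\infty=\sup_\omega\|f(i\omega)\|.$$

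Several approaches to this question are available; see [2] for a survey. The optimal projection equations [9] are necessary conditions at a fixed order, but do not tell which order suffices. Even deciding stabilizability at order zero is NP-hard [13]. LQG balanced truncation [6, 10, 15] gives guarantees through the sum of the neglected Hankel singular values of the normalized left-coprime factors $G_F=[M,N]$. Perturbation results [14, 18] bound the excess in terms of a given model or controller error. In discrete time, truncated impulse responses need only logarithmic memory [19], but the resulting order grows with the number of channels, and the bandwidth is bounded from the outset.

Breiten, Beattie and Gugercin [5] introduced the $\mathcal H_2$-gap $\|G_F-\widehat G_F\|_2$. They showed that closed-loop factors can be interpolated without solving a large Riccati equation. They did not give an a priori order bound or a guarantee for the resulting feedback loop.

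We show that the $\mathcal H_2$-size of the same factors governs the required order. Let $A_F$ be the state matrix of the Kalman filter. For $\alpha,\kappa>0$, let $\mathcal C(\alpha,\kappa)$ be the class of plants (1), with arbitrary $n,m,p$, such that
$$A_F+\alpha I\ \text{is Hurwitz},\qquad J_*\le\alpha\kappa,\qquad h_\alpha:=\|G_F-[I,0]\|_{2,\alpha}^2\le\alpha\kappa. \tag{2}$$
Since $h_0\le J_*$, every plant with $J_*>0$ satisfies (2) with $\kappa=2J_*/\alpha$ for small $\alpha$. Thus $\kappa$ is the optimal cost times a settling time. Our main result is that, with absolute constants $c_1,c_2>0$,
$$c_1\frac{\alpha\kappa^3}{r^2}\ \le\ \sup_{G\in\mathcal C(\alpha,\kappa)}\ \inf_{\operatorname{order}K\le r}\mathcal E(G,K)\ \le\ c_2\frac{\alpha\kappa^3}{r^2}\qquad\text{for all integers } r\ge48\kappa. \tag{3}$$
If $r+1$ is below a small multiple of $\kappa$, the supremum is infinite. The upper bound does not follow from the known approximation bounds for the plant. At every fixed order, the balanced truncation bound is unbounded on $\mathcal C(\alpha,\kappa)$, and the worst-case $\mathcal H_2$-gap error does not tend to zero with $r$.

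Section 2 collects the factorizations and shows that one block of the optimal controller is cubic in closed-loop data. Section 3 turns this structure into the upper bound and develops the Riccati-free reduction method. Section 4 gives the examples that prove sharpness, and Section 5 concludes.

## 2 Coprime factorizations and the LQG cost

A rational function is *stable* if it is proper with all poles in $\operatorname{Re}s<0$. For real $f$ we put $f^\sim(s)=f(-s)^T$, and call $f$ *antistable* if $f^\sim$ is stable. We write $\deg$ for the McMillan degree.

Let $\mathcal P_af$ be the sum of the principal parts of $f$ at its poles in $\operatorname{Re}s<-a$. On strictly proper functions without poles on $\operatorname{Re}s=-a$, this is an orthogonal projection for $\|\cdot\|_{2,a}$. If $f=\mathcal P_af$, then
$$\|f\|_{2,a'}\le\|f\|_{2,a}\quad(a'\le a),\qquad \|f(s)\|_F^2\le\frac{\|f\|_{2,a}^2}{2(\operatorname{Re}s+a)}\quad(\operatorname{Re}s>-a). \tag{4}$$

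The material up to Lemma 1 is standard [20]. Let $P,Q$ be the stabilizing solutions of
$$AP+PA^T-PC^TCP+BB^T=0,\qquad A^TQ+QA-QBB^TQ+C^TC=0.$$
Put $F=PC^T$, $H=B^TQ$, $A_F=A-FC$ and $A_H=A-BH$. The last two matrices are similar, because $(I+PQ)A_H=A_F(I+PQ)$. The functions
$$\begin{bmatrix}L\\ \Lambda\end{bmatrix}=I-\begin{bmatrix}C\\-H\end{bmatrix}(sI-A_F)^{-1}[F,B],\qquad [\Xi,\Gamma]=I+\begin{bmatrix}C\\-H\end{bmatrix}(sI-A_H)^{-1}[F,B] \tag{5}$$
are inverse to each other. Here $L=[M,-N]$ with $G=M^{-1}N$, so $L$ is $G_F$ up to a sign in one block. The factors are normalized:
$$LL^\sim=I,\qquad \Gamma^\sim\Gamma=I,\qquad L^\sim L+\Gamma\Gamma^\sim=I.$$
The Riccati equation for $Q$ gives
$$R:=\Gamma^\sim\Xi=B^T(-sI-A_H^T)^{-1}(I+QP)C^T,$$
which is antistable and strictly proper. From the normalization and $\Lambda\Xi=0$ we obtain
$$\Xi=L^\sim+\Gamma R,\qquad \Lambda L^\sim=-R,\qquad \Lambda=\Gamma^\sim-RL. \tag{6}$$
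Write $I_{p+m}=[E_1,E_2]$, where $E_1$ has $p$ columns, and introduce the strictly proper parts
$$g=L-E_1^T,\qquad \xi=\Xi-E_1,\qquad \lambda=\Lambda-E_2^T.$$

The strictly proper stabilizing controllers correspond to the stable, strictly proper Youla parameters $Z$ through
$$\Xi_K=\begin{bmatrix}I\\K\end{bmatrix}(M-NK)^{-1}=\Xi+\Gamma Z,\qquad \Lambda_K=\Lambda-ZL,\qquad Z=\Lambda\Xi_K=-\Lambda_K\Xi. \tag{7}$$
The closed-loop map from $(v,-w)$ to $(y,u)$ is $T=\Xi_KL$. The reciprocal of the usual stability margin is
$$\gamma(G,K):=\|T\|_\infty=\|\Xi_K\|_\infty=\|\Lambda_K\|_\infty=(1+\|R+Z\|_\infty^2)^{1/2}.$$

We have $J(G,K)=\|T-E_1E_1^T\|_2^2$. On the imaginary axis,
$$\|T-E_1E_1^T\|_F^2=\|R+Z\|_F^2-2\operatorname{Re}\operatorname{tr}\big((I-GK)^{-1}-I\big).$$
The function under the trace is stable and $O(s^{-2})$, so its integral vanishes. Hence
$$J(G,K)=\|R+Z\|_2^2,\qquad J_*=\|R\|_2^2,\qquad \mathcal E(G,K)=\|Z\|_2^2. \tag{8}$$
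The usual formulae $J_*=\operatorname{tr}CPC^T+\operatorname{tr}F^TQF=\operatorname{tr}B^TQB+\operatorname{tr}HPH^T$ give
$$J_*=\|g\|_2^2+\|\xi\|_2^2,\qquad J_*\ge\|\lambda\|_2^2. \tag{9}$$

**Lemma 1.** *Let $\Lambda_r-E_2^T$ be real, stable and strictly proper of degree $r$, and let $D=\Lambda_r\Gamma$ have a stable inverse. Then $\Lambda_r\begin{bmatrix}y\\u\end{bmatrix}=0$ defines a strictly proper stabilizing controller $K$ of order $r$, and $\Lambda_K=D^{-1}\Lambda_r$. The stabilization claim also holds if $\Gamma$ is formed with any other stabilizing gain $H$.*

*Proof.* Take a minimal realization $\Lambda_r=E_2^T+C_r(sI-A_r)^{-1}[B_y,B_u]$. The controller is $\dot z=A_rz+B_yy+B_uu$, $u=-C_rz$. Substituting $u=-Hx+u'$ shows that the closed-loop characteristic polynomial is $\det(sI-A_H)\det(sI-A_r)\det D(s)$. Finally, $\Lambda_K$ is the left factor of $K$ with $\Lambda_K\Gamma=I$. ∎

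The next identities are the source of the exponent in (3).

**Proposition 1.** *The blocks $\lambda_1=\lambda E_1$ and $\lambda_2=\lambda E_2$ satisfy*
$$\lambda=-\mathcal P_0(Rg),\qquad \lambda_1=\mathcal P_0(R\,g\,g^\sim),\qquad \lambda_2=-\mathcal P_0(RgE_2). \tag{10}$$

*Proof.* By (6), $\lambda=(\Gamma^\sim-E_2^T)-RE_1^T-Rg$, and the first two terms are antistable. This proves the first and third identities. Expanding $\Lambda L^\sim=-R$ gives $E_2^Tg^\sim+\lambda_1+\lambda g^\sim=-R$, so $\lambda_1=-\mathcal P_0(\lambda g^\sim)$. Since $(\lambda+Rg)g^\sim$ is antistable, the second identity follows. ∎

## 3 Interpolatory reduction of controller and plant

We will approximate $\lambda$ by tangential interpolation from both sides. The interpolation data are chosen to suppress the two outside factors in $Rgg^\sim$.

### 3.1 Greedy selection of interpolation data

Fix $\beta>0$. A square rational function $\Theta$ is *$\beta$-inner* if it has no poles in $\operatorname{Re}s\ge-\beta$, is unitary on $\operatorname{Re}s=-\beta$, and satisfies $\Theta(\infty)=I$. It is then contractive in $\operatorname{Re}s\ge-\beta$, and
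$$\Theta(s)^{-1}=\Theta(-2\beta-\bar s)^*. \tag{11}$$

We use the rational Beurling–Lax and Potapov theorems [3] in the following form. Let $\mathcal H$ be the vector-valued Hardy space of $\operatorname{Re}s>-\beta$.

- A closed subspace of finite codimension $k$ that is invariant under bounded analytic scalar multipliers equals $\Theta\mathcal H$ for a unique $\beta$-inner $\Theta$, and $\deg\Theta=k$. By uniqueness, $\Theta$ is real if the subspace is invariant under the conjugation $f\mapsto\overline{f(\bar s)}$.
- If $\Theta'\mathcal H\subset\Theta\mathcal H$, then $\Theta^{-1}\Theta'$ is $\beta$-inner.
- Every $\beta$-inner function is a product of elementary factors
$$I-\frac{2(\operatorname{Re}\sigma+\beta)}{s+2\beta+\bar\sigma}\,zz^*,\qquad |z|=1,\quad \operatorname{Re}\sigma>-\beta. \tag{12}$$

If $f=\mathcal P_\beta f$ and $\Theta,\Theta'$ are $\beta$-inner, then
$$\deg\big(f-\Theta\,\mathcal P_\beta(\Theta^{-1}f\Theta'^{-1})\,\Theta'\big)\le\deg\Theta+\deg\Theta'. \tag{13}$$
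Indeed, this function has poles only in $\operatorname{Re}s<-\beta$. It equals $\Theta f_-\Theta'$ with $f_-$ analytic there, and the degree at each pole is subadditive under products.

The first lemma is a variant of adaptive Fourier decomposition [1, 17].

**Lemma 2.** *Let $f=\mathcal P_\beta f$ be real and let $\eta>0$. There is a real $\beta$-inner $\Theta$ with*
$$\deg\Theta\le\frac{\|f\|_{2,\beta}^2}{\beta\eta^2},\qquad \|\Theta\,\mathcal P_\beta(\Theta^{-1}f)\|_\infty<\eta.$$

*Proof.* The function $f_\Theta=\Theta\mathcal P_\beta(\Theta^{-1}f)$ is the columnwise orthogonal projection of $f$ onto $\Theta\mathcal H$. Start with $\Theta=I$. If $|z^*f_\Theta(i\omega)|\ge\eta$ for some $\omega$ and unit vector $z$, pass to the subspace
$$\{\phi\in\Theta\mathcal H:\ z^*\phi(i\omega)=z^T\phi(-i\omega)=0\}.$$
The new $\Theta$ is real, and its degree has grown by at most two. By (4) and Pythagoras' theorem, $\|f_\Theta\|_{2,\beta}^2$ drops by at least $2\beta\eta^2$. So there are at most $\|f\|_{2,\beta}^2/(2\beta\eta^2)$ steps. ∎

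The second lemma makes a weight small, and needs only its unweighted norm.

**Lemma 3.** *Let $w$ be real, stable and strictly proper, and let $\eta>0$. There is a real $\beta$-inner $\Theta$ with $\deg\Theta\le2\|w\|_2^2/(\beta\eta^2)$ such that*

*(a) $\|w\Theta f\|_2\le\sqrt2\,\eta\,\|f\|_{2,\beta}$ whenever $f=\mathcal P_\beta f$;*

*(b) $\|(w\Theta)(2\beta+i\omega)\|\le\eta$ for all real $\omega$.*

*By transposition, the same holds with all products reversed.*

*Proof.* Let $\pi_y(\omega)=y/(\pi(y^2+\omega^2))$ be the Poisson kernel, and put $W(\omega)=(w\Theta)(i\omega)^*(w\Theta)(i\omega)$. Start with $\Theta=I$ and allow complex coefficients for now.

Suppose that $z^*(\pi_{2\beta}*W)(\omega_0)z>\eta^2$ for some $\omega_0$ and unit vector $z$. Replace $\Theta$ by $\Theta\Psi$, where $\Psi$ is the factor (12) with $\sigma=i\omega_0$. On the imaginary axis,
$$\Psi\Psi^*=I-2\pi\beta\,\pi_{2\beta}(\omega-\omega_0)\,zz^*.$$
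Thus $\|w\Theta\|_2^2$ drops by more than $\beta\eta^2$. After at most $\|w\|_2^2/(\beta\eta^2)$ steps, $\pi_{2\beta}*W\preceq\eta^2I$ everywhere.

The Poisson formula for $w\Theta z$ and Jensen's inequality now give (b). For a column $\phi$ of $f$, the same two tools give
$$\phi(i\omega)^*W(\omega)\phi(i\omega)\le\int\pi_\beta(\omega-t)\,\phi(-\beta+it)^*\,W(\omega)\,\phi(-\beta+it)\,dt.$$
Integrating over $\omega$ and using $\pi_\beta\le2\pi_{2\beta}$ proves (a).

Finally, intersect $\Theta\mathcal H$ with its conjugate. The generator of the intersection is real, has at most twice the degree, and is a right multiple of $\Theta$ by a $\beta$-inner function. Such multiples inherit (a) and (b). ∎

### 3.2 Controllers of dimension-free order

Approximating coprime factors of a controller while monitoring the Bézout identity goes back to [12]. Proposition 1 and the two lemmas make that approach quantitative.

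**Theorem 1.** *Let $G\in\mathcal C(\alpha,\kappa)$ and $0<\varepsilon\le1$. There is a strictly proper stabilizing controller $K$ with*
$$\operatorname{order}K\le\frac{48\kappa}{\sqrt\varepsilon},\qquad \mathcal E(G,K)\le60\,\varepsilon\,h_\alpha,\qquad \gamma(G,K)\le\kappa+3.$$

*Proof.* Put $\beta=\alpha/4$ and $\eta=\varepsilon^{1/4}$.

*Step 1: interpolation data.* Apply Lemma 3 to $w_0=R^\sim(\cdot+2\beta)$ to obtain $\Theta_0$, of size $m$. Apply its reversed form to
$$w_1=[\,g(\cdot+2\beta),\ E_1^T\xi\,]\qquad\text{and}\qquad w_2=E_2^T\xi$$
to obtain $\Theta_1$ and $\Theta_2$, of sizes $p$ and $m$. By (8) and (9), $\|w_0\|_2^2\le J_*$ and $\|w_1\|_2^2+\|w_2\|_2^2\le J_*$. Hence
$$\deg\Theta_0+\deg\Theta_1+\deg\Theta_2\le\frac{16J_*}{\alpha\eta^2}. \tag{14}$$
For $s=-\alpha+i\omega$, formula (11) gives
$$\Theta_0(s)^{-1}R(s)=(w_0\Theta_0)(2\beta+i\omega)^*,\qquad g^\sim(s)\Theta_1(s)^{-1}=\big(\Theta_1(2\beta+i\omega)\,g(4\beta+i\omega)\big)^*.$$
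Both matrices have norm at most $\eta$ by Lemma 3(b). Also $\|\Theta_2(s)^{-1}\|\le1$.

*Step 2: interpolation errors.* Let $d_j=\mathcal P_\beta(\Theta_0^{-1}\lambda_j\Theta_j^{-1})$ for $j=1,2$. The functions $R$, $g^\sim$ and all $\Theta_j^{-1}$ are analytic in $\operatorname{Re}s\le-\beta$, whereas the poles of $g$ lie in $\operatorname{Re}s<-\alpha$. So (10) yields
$$d_1=\mathcal P_\alpha\big((\Theta_0^{-1}R)\,g\,(g^\sim\Theta_1^{-1})\big),\qquad d_2=-\mathcal P_\alpha\big((\Theta_0^{-1}R)\,gE_2\,\Theta_2^{-1}\big).$$
Estimating on the line $\operatorname{Re}s=-\alpha$ and using (4), we find
$$\|d_1\|_{2,\beta}\le\eta^2\sqrt{h_\alpha},\qquad \|d_2\|_{2,\beta}\le\eta\sqrt{h_\alpha}. \tag{15}$$

*Step 3: stability and order.* Apply Lemma 2 to $[d_1,d_2]$ with tolerance $1/2$. This gives $\Theta_3$ with $\deg\Theta_3\le32\eta^2h_\alpha/\alpha$ such that
$$[\delta_1,\delta_2]:=\Theta_3\,\mathcal P_\beta(\Theta_3^{-1}[d_1,d_2])$$
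has supremum norm below $1/2$. As columnwise projections of $d_1,d_2$, the functions $\delta_1,\delta_2$ also satisfy (15). Define
$$\delta=\Theta_0[\delta_1\Theta_1,\ \delta_2\Theta_2],\qquad \Lambda_r=\Lambda-\delta.$$
With $\Theta=\Theta_0\Theta_3$ and $\Theta'=\operatorname{diag}(\Theta_1,\Theta_2)$, we have $\delta=\Theta\mathcal P_\beta(\Theta^{-1}\lambda\Theta'^{-1})\Theta'$. By (13) and (14),
$$\deg\Lambda_r\le\frac{16J_*}{\alpha\eta^2}+\frac{32\eta^2h_\alpha}{\alpha}\le\frac{48\kappa}{\eta^2}.$$
Since $\|\delta\|_\infty<1/2$, the function $D=\Lambda_r\Gamma=I-\delta\Gamma$ has a stable inverse of norm at most 2. Lemma 1 provides a stabilizing controller $K$ of the asserted order.

*Step 4: cost and margin.* By (7), $Z=D^{-1}\delta\,\Xi$, where
$$\delta\,\Xi=\Theta_0\big(\delta_1\Theta_1+\delta_1\Theta_1E_1^T\xi+\delta_2\Theta_2E_2^T\xi\big).$$
Lemma 3(a) and (15) give
$$\|\delta\,\Xi\|_2\le(\eta^2+\sqrt2\eta^3+\sqrt2\eta^2)\sqrt{h_\alpha}.$$
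Therefore $\|Z\|_2^2\le4(1+2\sqrt2)^2\eta^4h_\alpha\le60\varepsilon h_\alpha$.

By (4), $\|R(s)\|^2\le J_*/(2\alpha)$ on $\operatorname{Re}s=-\alpha$. Then (10) and (4) give $\|\lambda\|_\infty\le\sqrt{J_*h_\alpha}/(2\alpha)\le\kappa/2$. Hence $\|\Lambda_K\|_\infty\le2(1+\kappa/2+1/2)=\kappa+3$. ∎

Taking $\sqrt\varepsilon=48\kappa/r$ proves the upper bound in (3). In particular, if $h_\alpha\le2J_*$, then order $96J_*/(\alpha\sqrt\varepsilon)$ suffices for a cost of at most $(1+120\varepsilon)J_*$.

For stabilization alone there is a simpler bound. When $(A+\alpha I,B,C)$ is stabilizable and detectable, denote its optimal cost by $J_*^\alpha$ and its Riccati solutions by $P_\alpha,Q_\alpha$. Denote its factors (5), evaluated at $s+\alpha$, by $L_\alpha,\Lambda_\alpha,\Gamma_\alpha$. Then $L_\alpha$ and $\Gamma_\alpha$ are coprime factors of $G$ that are normalized on $\operatorname{Re}s=-\alpha$.

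**Proposition 2.** *If $\alpha>0$ and $(A+\alpha I,B,C)$ is stabilizable and detectable, then (1) has a stabilizing controller of order at most $J_*^\alpha/\alpha$.*

*Proof.* By (9), $f=\Lambda_\alpha-E_2^T$ satisfies $\|f\|_{2,\alpha}^2\le J_*^\alpha$. Apply Lemma 2 with $\beta=\alpha$ and $\eta=1$, and put $\delta=\Theta\mathcal P_\alpha(\Theta^{-1}f)$. Then $\deg(\Lambda_\alpha-\delta)\le J_*^\alpha/\alpha$ by (13), and $\|\delta\Gamma_\alpha\|_\infty<1$. Lemma 1 applies. ∎

### 3.3 Model reduction without full-order Riccati equations

The construction above uses $P$ and $Q$. We now show that the design can be moved to a reduced model built from values of $G$. For an $\alpha$-inner $\Theta$ with diagonal blocks of sizes $p$ and $m$, define the strictly proper *residual plant*
$$G_\Theta=(\Theta_{11}G+\Theta_{12})(\Theta_{21}G+\Theta_{22})^{-1}.$$

> **Algorithm 1** (greedy gap interpolation)
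>
> **Input:** $G$, $\alpha>0$, $\eta>0$. **Output:** $\widehat G$.
>
> 1. Set $\Theta=I_{p+m}$.
> 2. While $|G_\Theta(\sigma)u|>\eta|u|$ for some vector $u$ and some $\sigma$ with $\operatorname{Re}\sigma>0$ that is not a pole of $G_\Theta$:
>    - let $z$ be the unit vector along $\begin{bmatrix}G_\Theta(\sigma)u\\u\end{bmatrix}$;
>    - let $\Psi$ be the real $\alpha$-inner function, of degree at most two, that generates the row functions $f$ with $f(\sigma)z=f(\bar\sigma)\bar z=0$;
>    - replace $\Theta$ by $\Psi\Theta$.
> 3. Set $\widehat L=[\widehat M,-\widehat N]=E_1^T\Theta$ and $\widehat G=\widehat M^{-1}\widehat N$.

The poles of $\Theta$ are the mirror images of the selected points in the line $\operatorname{Re}s=-\alpha$. This is a shifted version of the interpolation pattern in [5]. The update is a Schur step, of the kind that also underlies the Riccati iterations in [4, 11]. What we add are bounds on the length of the recursion and on the closed loop.

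Because the $\mathcal H_2$-gap need not become small, we require a perturbation result in which it only has to stay bounded.

**Lemma 4.** *Let $L$ be the normalized factor of $G_1$, and let $L+\Delta$ be a left-coprime factor of $G_2$, with $\Delta$ stable and strictly proper. Let $K$ be strictly proper and stabilize $G_1$, with $\gamma(G_1,K)\le\gamma$ and $\|\Delta\|_\infty\le1/(4\gamma)$. Then $K$ stabilizes $G_2$ and $\gamma(G_2,K)\le2\gamma$. Moreover,*
$$\mathcal E(G_2,K)^{1/2}\le\mathcal E(G_1,K)^{1/2}+c\,\|\Delta\|_\infty\,\tau,\qquad J(G_2,K)^{1/2}\le c\,\tau,$$
*where $\tau=J(G_1,K)^{1/2}+\|\Delta\|_2$ and $c$ depends only on $\gamma$.*

*Proof.* Unmarked factors belong to $G_1$, and those with subscript 2 belong to $G_2$. Put $Y=R+Z$, so that $\Xi_K=L^\sim+\Gamma Y$ and $\Lambda_K=\Gamma^\sim-YL$. Let
$$S=-(I+\Delta\Xi_K)^{-1}\Delta\Gamma,\qquad L'=L-S\Lambda_K=(I+\Delta\Xi_K)^{-1}(L+\Delta),\qquad \Gamma'=\Gamma+\Xi_KS.$$
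Then $\|S\|\le\frac43\|\Delta\|$ in both norms, and $\gamma\|S\|_\infty\le1/3$. We have $L'\Gamma'=0$, $L'\Xi_K=I$ and $\Lambda_K\Gamma'=I$. Thus $K$ stabilizes $G_2$, with closed-loop map $T_2=\Xi_KL'$ of norm at most $4\gamma/3$.

Write $\Gamma'=\Gamma_2V$ and $L'=WL_2$. The functions $V,W$ are stable and have stable inverses of norm at most $q=(1-\gamma\|S\|_\infty)^{-1}$. The function $\Omega=\Gamma'^\sim T_2L'^\sim$ equals $V^\sim(R_2+Z_2)W^\sim$. Hence
$$Z_2=\mathcal P_0\big((V^\sim)^{-1}(\mathcal P_0\Omega)(W^\sim)^{-1}\big),\qquad \|Z_2\|_2\le q^2\|\mathcal P_0\Omega\|_2,\qquad \|R_2+Z_2\|_2\le q^2\|\Omega\|_2.$$
On the other hand, multiplying out $(\Gamma'^\sim\Xi_K)(L'L'^\sim)$ gives
$$\Omega=\big(Y+S^\sim(I+Y^\sim Y)\big)\big(I+SY+Y^\sim S^\sim+S(I+YY^\sim)S^\sim\big).$$
Each term of $\Omega-Y-S^\sim$ contains a factor $S$ or $S^\sim$ and at least one further factor. Estimate that further factor in $\|\cdot\|_2$ and all others in $\|\cdot\|_\infty$. This yields $\|\Omega-Y-S^\sim\|_2\le c\|\Delta\|_\infty\tau$. Since $\mathcal P_0(Y+S^\sim)=Z$, $\|Z\|_2\le\tau$ and $q^2\le1+c\|\Delta\|_\infty$, the claims follow from (8). ∎

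**Theorem 2.** *Let $\alpha>0$ and let $(A+\alpha I,B,C)$ be stabilizable and detectable. Put $e_\alpha=\operatorname{tr}CP_\alpha C^T$, and suppose that*
$$0<b<(1+\lambda_{\max}(P_\alpha Q_\alpha))^{-1/2},\qquad 0<\eta<b/2.$$

*(a) For any admissible choice of points, Algorithm 1 stops, and*
$$\deg\widehat G\le\deg\Theta\le(1+\eta^{-2})\,e_\alpha/\alpha.$$

*(b) Some controller of order at most $\deg\Theta$ stabilizes $\widehat G$ and satisfies*
$$\left\|\begin{bmatrix}I\\K\end{bmatrix}(\widehat M-\widehat NK)^{-1}\right\|_\infty<\frac1\eta.$$
*Every such controller stabilizes $G$.*

*(c) Let $G\in\mathcal C(\alpha,\kappa)$, $0<\varepsilon\le1$ and $\eta=\min\{\sqrt\varepsilon,\ b/(16(\kappa+3))\}$. Then $e_\alpha\le\alpha\kappa$. The set of strictly proper controllers of order at most $48\kappa/\sqrt\varepsilon$ that stabilize $\widehat G$ with $\gamma(\widehat G,K)\le2(\kappa+3)$ is nonempty. If $K$ minimizes $J(\widehat G,\cdot)$ over this set to within $\varepsilon\alpha\kappa$, then $K$ stabilizes $G$ and*
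$$\mathcal E(G,K)\le c\,\varepsilon\,\alpha\kappa,$$
*where $c$ depends only on $\kappa$ and $b$.*

*Proof.* (a) Put $\Phi=[\Phi_1,\Phi_2]=L_\alpha\Theta^{-1}$. From $L_\alpha\begin{bmatrix}G\\I\end{bmatrix}=0$ we get
$$\Phi_1G_\Theta+\Phi_2=0. \tag{16}$$
Initially $\Phi$ has no poles in $\operatorname{Re}s\ge-\alpha$. By (16), $\Phi(\sigma)z=\Phi(\bar\sigma)\bar z=0$ at each step, so $\Phi\Psi^{-1}$ keeps this property.

Since $\Phi\Phi^*=I$ on $\operatorname{Re}s=-\alpha$, we have $\|\Phi-E_1^T\|_F^2=-2\operatorname{Re}\operatorname{tr}(\Phi_1-I)$ there. Integration gives
$$\|L_\alpha-E_1^T\Theta\|_{2,\alpha}^2=\|\Phi-E_1^T\|_{2,\alpha}^2=-\lim_{s\to\infty}s\operatorname{tr}(\Phi_1(s)-I). \tag{17}$$
The left side is the squared $\mathcal H_2$-gap expression of [5] on the shifted line. It starts at $e_\alpha$. Each $\Psi$ is the factor (12) for $(\sigma,z)$, possibly multiplied by a second elementary factor. Comparing coefficients of $1/s$ shows that each step lowers (17) by at least
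$$2(\operatorname{Re}\sigma+\alpha)|E_1^Tz|^2\ge\frac{2\alpha\eta^2}{1+\eta^2}.$$
Each step raises $\deg\Theta$ by at most two, which proves (a).

(b) On termination, $G_\Theta$ is stable and $\|G_\Theta\|_\infty\le\eta$. Put $L'=[I,-G_\Theta]\Theta$, so that $L_\alpha=\Phi_1L'$ by (16).

By [8], the infimum of the norms of the stable right inverses of a normalized left factor is $(1+\lambda_{\max}(PQ))^{1/2}$. Applied to the shifted plant, this gives a real stable $X$ with $L_\alpha X=I$ and $\|X\|_\infty\le1/b$. Thus $\Phi_1^{-1}=L'X$ is stable with norm at most $\sqrt2/b$. It follows that $L'$ is a left-coprime factor of $G$, with right inverse $X\Phi_1$ of norm at most $1/b$. Using (16) and (17), we obtain
$$\|L'-\widehat L\|_\infty\le\eta,\qquad \|L'-\widehat L\|_2\le\|\Phi_1^{-1}\Phi_2\|_2\le\sqrt{2e_\alpha}/b. \tag{18}$$

Hence $\widehat L$ has a stable right inverse of norm at most $1/(b-\eta)<1/\eta$, and this inverse defines a controller with the required norm bound. A strictly feasible $\mathcal H_\infty$ problem has a solution whose order does not exceed that of the generalized plant [7], here $\deg\Theta$. If $\widehat X$ is the right inverse belonging to any such controller, then $L'\widehat X=I+(L'-\widehat L)\widehat X$ has a stable inverse. So the controller stabilizes $G$.

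(c) The number $h_\alpha$ is the output estimation error variance obtained by using the gain $F$ on the shifted plant. Optimality of the Kalman gain gives $e_\alpha\le h_\alpha\le\alpha\kappa$.

Write $L'=VL$. Then $V^{-1}=LX\Phi_1$ has norm at most $1/b$, and $L+V^{-1}(\widehat L-L')$ is a left-coprime factor of $\widehat G$. The same argument applies with the plants exchanged and $b-\eta$ in place of $b$. By (18), each of $G,\widehat G$ is therefore a perturbation of the other as in Lemma 4, with
$$\|\Delta\|_\infty\le\frac{2\eta}b\le\frac1{8(\kappa+3)},\qquad \|\Delta\|_2\le\frac{2\sqrt{2\alpha\kappa}}{b^2}.$$

Apply Lemma 4 to the controller $K_1$ of Theorem 1, which satisfies $J(G,K_1)\le61\alpha\kappa$. It shows that $K_1$ lies in the stated set, with $\mathcal E(\widehat G,K_1)\le c\varepsilon\alpha\kappa$ and $J(\widehat G,K_1)\le c\alpha\kappa$. A near-minimizer $K$ obeys the same bounds with a larger $c$. Applying Lemma 4 from $\widehat G$ to $G$, with $\gamma=2(\kappa+3)$, finishes the proof. ∎

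**Remark 1.** Theorem 2 bounds the number of interpolation steps. It does not bound the work needed to find each point or to verify the stopping test, which is an $\mathcal H_\infty$-norm test for $G_\Theta$. The design in (b) is a standard synthesis problem of reduced size. The fixed-order problem in (c) is also of reduced size, but remains nonconvex.

## 4 Examples

We construct two families of plants with $m=p=1$. Both place copies of a fixed plant at widely separated frequencies, using a lossless frequency transformation as in filter design [16]. For $\nu=2q+1$ and $\ell>0$, let
$$\varphi(s)=\Big(\sum_{k=-q}^q\frac1{s-ik\ell}\Big)^{-1}.$$
This function is real and odd, has degree $\nu$, fixes $\infty$, and maps each open half-plane $\pm\operatorname{Re}s>0$ into itself. As $\ell\to\infty$, $\varphi(s+ik\ell)\to s$ locally uniformly.

Given $G_0$, take a minimal realization of $G=G_0\circ\varphi$. Composition with $\varphi$ preserves stability, the Bézout identities, normalization, values at infinity and antistability of $R$. These properties determine the factors (5). So the factors of $G$ are those of $G_0$ composed with $\varphi$.

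**Lemma 5.** *Fix $\nu$ and let $\ell\to\infty$.*

*(a) If $f=\mathcal P_af$, then the poles of $f\circ\varphi$ eventually lie in $\operatorname{Re}s<-a$, and $\|f\circ\varphi\|_{2,a}^2\to\nu\|f\|_{2,a}^2$.*

*(b) For every scalar rational $f$ of degree at most $r$, there are at least $\nu-2r$ indices $k$ with $f(s+ik\ell)=f(ik\ell)(1+o(1))$. The error is uniform in $f$ and locally uniform in $s$.*

*Proof.* (a) Each pole $\mu$ of $f$ has $\nu$ preimages, located at $ik\ell+\mu+o(1)$. Thus $f\circ\varphi=\sum_kf_k(\cdot-ik\ell)$, where $f_k$ is the Cauchy integral of $f(\varphi(\cdot+ik\ell))$ over a fixed contour in $\operatorname{Re}s<-a$. Hence $f_k\to f$ in $\|\cdot\|_{2,a}$. The translates are asymptotically orthogonal.

(b) We may assume $f\ne0$. At least $\nu-2r$ of the disjoint discs $|s-ik\ell|<\ell/2$ contain no zero or pole of $f$. For these, $f(s+ik\ell)/f(ik\ell)$ is a product of at most $2r$ factors $(1-s/\zeta)^{\pm1}$ with $|\zeta|\ge\ell/2$. ∎

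A change of time scale multiplies $\alpha$ and all squared $\mathcal H_2$-norms by the same number. We may therefore choose $\alpha$ freely in the proofs below.

### 4.1 Many weak resonances

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For all $\alpha,\kappa>0$ and integers $r\ge0$ with $r+1\ge\kappa$, there is a scalar plant $G\in\mathcal C(\alpha,\kappa)$ such that*
$$\mathcal E(G,K)\ge c\,\frac{\alpha\kappa^3}{(r+1)^2},\qquad \|G_F-\widehat G_F\|_2^2\ge c\,\alpha\kappa$$
*for all controllers $K$ and all stabilizable and detectable models $\widehat G$ of order at most $r$.*

*Proof.* Take $\alpha=1$, $\nu=4r+1$, $a=\sqrt{\kappa/\nu}\le1$ and $G_0=a/(s+2)$. Put $\varrho=\sqrt{4+a^2}$ and $\mu=a/(\varrho+2)\in[a/5,a/4]$. For the realization with $B=C=\sqrt a$ we have $P=Q=\mu$, and
$$L_0=\frac{[\,s+2,\ -a\,]}{s+\varrho},\qquad \Lambda_0=\frac{[\,a\mu^2,\ s+2\varrho-2\,]}{s+\varrho}.$$
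Moreover,
$$J_*(G_0)=a\mu(1+\mu^2)<a^2,\qquad h_1(G_0)=\frac{a^2(1+\mu^2)}{2(\varrho-1)}<a^2.$$
By Lemma 5(a), $G\in\mathcal C(1,\kappa)$ for large $\ell$.

Let $(x,y)\in\mathbb C^2$ be a unit vector, $0<t\le1$ and $-3\le u\le3$. Then $t\le|tx+uy|+4|y|$, so by the Cauchy–Schwarz inequality,
$$\int_{-1}^1|tx+(i\omega+u)y|^2\,d\omega=2|tx+uy|^2+\tfrac23|y|^2\ge\frac{t^2}{25}.$$
Since $|i\omega+\varrho|^2\le6$ on this interval, every constant unit vector $z$ satisfies
$$\int_{-1}^1|\Lambda_0(i\omega)z|^2d\omega\ge\frac{a^2\mu^4}{150},\qquad \int_{-1}^1|L_0(i\omega)z|^2d\omega\ge\frac{a^2}{150}. \tag{19}$$

Let $K$ have order at most $r$ and finite cost. On the imaginary axis, $|\Xi_K|\ge1$. Hence $|Z|=|\Lambda\Xi_K|\ge|\Lambda z|$, where $z(\omega)$ is the unit vector along $(1,K(i\omega))^T$. By Lemma 5(b), $z$ is asymptotically constant on at least $\nu/2$ of the intervals $|\omega-k\ell|\le1$, uniformly in $K$. On these intervals $\Lambda$ approaches a translate of $\Lambda_0$. For large $\ell$, (8) and (19) therefore give
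$$\mathcal E(G,K)\ge c'\nu a^6=c'\kappa^3/\nu^2$$
with an absolute constant $c'>0$.

For a model $\widehat G$, let $z(\omega)$ instead be the unit vector along $(\widehat G(i\omega),1)^T$. Its normalized factor $\widehat L$ annihilates $z$, so $\|L-\widehat L\|\ge|Lz|$ pointwise. The same argument with the second inequality in (19) gives $\|L-\widehat L\|_2^2\ge c'\nu a^2=c'\kappa$. ∎

This completes the proof of (3).

**Remark 2.** The plant $\frac a{s+2}I_n$ with $a^2=\kappa/n\le1$ also lies in $\mathcal C(1,\kappa)$. All Hankel singular values of its $G_F$ equal $\mu/\sqrt{1+\mu^2}$. For fixed $r$, the bound $2\sum_{i>r}\sigma_i$ of LQG balanced truncation thus grows like $\sqrt{\kappa n}$, whereas Theorem 1 does not depend on $n$.

### 4.2 Many unstable resonances

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. For all $\alpha,\kappa>0$ and integers $r\ge0$ with $r+1\le c\kappa$, there is a scalar plant $G\in\mathcal C(\alpha,\kappa)$ with $J_*^\alpha\le\alpha\kappa$ that no controller of order at most $r$ stabilizes.*

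*Proof.* Take $\nu=2r+1$ and $G_0=(s-2)/(s-1)^3$. Fix $\alpha>0$ below the decay rate of the optimal closed loop for $G_0$. By Lemma 5(a), for large $\ell$ the quantities $J_*$, $h_\alpha$ and $\|T-E_1E_1^T\|_{2,\alpha}^2$ of the optimal loop for $G$ are at most a fixed multiple of $\alpha\nu$. The last of these bounds $J_*^\alpha$. So the size conditions hold if $c$ is small enough.

For every nonzero $(x,y)\in\mathbb C^2$, the polynomial $x(s-1)^3-y(s-2)$ has a root with positive real part. Indeed, if $x\ne0$ its roots sum to 3, and if $x=0$ it vanishes at 2.

Suppose that stabilizing controllers $K_\ell$ of order at most $r$ exist along a sequence $\ell\to\infty$. By Lemma 5(b), we can pass to a subsequence and fix $k$ so that suitable constant multiples of $(1,K_\ell(s+ik\ell))^T$ converge locally uniformly to a constant unit vector $(x,y)^T$. The same multiples of $(M-NK_\ell)(s+ik\ell)$ converge to $L_0(s)(x,y)^T$ in $\operatorname{Re}s>0$. This limit is not identically zero and has a zero there. By Hurwitz's theorem, $M-NK_\ell$ has a zero in $\operatorname{Re}s>0$ for large $\ell$, which contradicts stabilization. ∎

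Thus both the threshold in (3) and the bound in Proposition 2 are optimal up to constants.

## 5 Conclusion

On the class (2), the worst-case order needed for stabilization grows linearly in $\kappa$. For $r\ge48\kappa$, the worst-case excess LQG cost is of exact order $\alpha\kappa^3/r^2$. These bounds hold although the plants have no uniform approximation rate in the $\mathcal H_2$-gap, because the leading block of the optimal controller is cubic in closed-loop data. The shifted $\mathcal H_2$-gap bounds the number of interpolation steps needed for a model that supports such a design.

The constants have not been optimized, and individual plants can behave much better than the worst case. We have not treated general LQG weights, and it remains open whether the fixed points of gap-IRKA [5] satisfy comparable guarantees.
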